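# Exact limits of bias reduction for nonparametric estimators of quantile inequality measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile Zenga index $qZI$ and the quantile $D$ index $qDI$ are usually estimated by plugging in sample quantiles. We show that every such estimator has worst-case bias at least $1/(8\sqrt n)$, and we determine how much better other estimators can do. The worst case is taken over all distributions on $(0,\infty)$, or over any subclass containing the finite lognormal mixtures. The least worst-case bias is asymptotic to $\kappa/n$, where $\kappa$ is Bernstein's constant $0.28017\ldots$ for $qZI$ and Favard's constant $\pi/2$ for $qDI$. We also find its exact asymptotics under a variance bound $v_n/n$, for every sequence $v_n\to\infty$. Finally, we obtain the exact asymptotic minimax risk for the average index of $m$ populations, when $m$ and the sample size both tend to infinity, at arbitrary relative rates.

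## 1. Introduction

Inequality measures built from ratios of quantiles need no moment assumptions, which makes them suitable for heavy-tailed incomes. Two such measures, denoted here by $qZI$ and $qDI$, go back to Prendergast and Staudte [14]. Jokiel-Rokita and Piątek [8] studied four plug-in estimators of each, corresponding to four definitions of the sample quantile. They treated strong consistency for continuous distributions with support $(0,\infty)$, and asymptotic normality of the empirical version. They chose among the estimators by simulation, using closeness of the median estimate to the true value as one criterion. Parametric models and grouped data were considered later in [13] and [9].

We ask how accurately any estimator of these indices can be centred, in the sense of mean bias, and at what cost in variance. This matters when estimates from many regions or firms are averaged, since averaging reduces variance but not bias. We know of no earlier answer to this question.

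Take the worst case over any class of distributions on $(0,\infty)$ that contains the finite lognormal mixtures, for instance the class of [8]. Put $\kappa=0.28017\ldots$ for $qZI$ and $\kappa=\pi/2$ for $qDI$, and let
$$h(\ell)=(1+\ell)\log(1+\ell)+(1-\ell)\log(1-\ell).$$
Our results for one sample of size $n\to\infty$ include the following.

| Estimators allowed | Least worst-case bias |
|---|---|
| values in $[0,1]$, in particular plug-in estimators | at least $1/(8\sqrt n)$ |
| variance at most $v_n/n$, where $v_n\to\infty$ and $\log v_n=o(n)$ | $\sim\kappa/\sqrt{n\log v_n}$ |
| variance at most $e^{nh(\ell)}/n$, where $\ell\in(0,1]$ is fixed | $\sim\kappa/(\ell n)$ |
| all estimators | $\sim\kappa/n$ |

The last three rows are cases of a single formula. The same formula, with $m$ in place of $v_n$, gives the minimax root mean squared error for the average index of $m\to\infty$ populations.

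That nonsmooth functionals resist bias reduction is known from [4] and [6]. The link between bias and polynomial approximation is also well established [7, 10, 12], and our lower bound for many populations follows the two-prior method of [3, 10]. The closest results known to us are of two kinds. Cai and Low [3] estimated the average absolute value of many normal means. They found the exact risk, which involves Bernstein's constant, for bounded means, and its order for unbounded means. The orders $1/n$ and $(n\log m)^{-1/2}$ appear, without sharp constants, in the estimation of the distribution of $m$ binomial parameters [15, 18]. Our additions are a reduction of the two indices, uniformly over all distributions, to two different approximation problems, and matching bounds with exact constants for every $v_n\to\infty$.

Section 2 expresses the indices through a random partition of the income axis. The estimators are constructed in Section 3, and the least favourable distributions in Section 4. Section 5 contains the main theorems, and Section 6 discusses their scope.

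## 2. Quantile inequality measures and random partitions

Let $\mathcal F$ be the class of all distributions on $(0,\infty)$, and $\mathcal L$ the class of finite mixtures of lognormal distributions. For $F\in\mathcal F$ with quantile function $Q(p)=\inf\{t:F(t)\ge p\}$, the indices are
$$qZI(F)=1-\int_0^1\frac{Q(p/2)}{Q((1+p)/2)}\,dp,\qquad qDI(F)=1-\int_0^1\frac{Q(p/2)}{Q(1-p/2)}\,dp .$$
The letter $I$ stands for either of them.

Let $(\tau_k)_{k\in\mathbb Z}$ be the points, in increasing order, of a Poisson process on $(0,\infty)$ with intensity $dt/t$. We call the intervals $(\tau_{k-1},\tau_k]$ *cells*. Two numbers $0<x\le y$ lie in the same cell with probability $x/y$. On the logarithmic scale this is the familiar random partition representation of the Laplace kernel (see [1]).

Put $x_k=2F(\tau_k)-1$. This sequence is nondecreasing, with limits $-1$ and $1$. For a Lipschitz function $A$ on $[-1,1]$ define
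$$Z_F(A)=\frac12\,\mathbb E\sum_k\bigl[A(-1)-A(x_k-x_{k-1}-1)\bigr],$$
$$D_F(A)=\frac12\,\mathbb E\sum_k\Bigl[A(x_{k-1})-2A\Bigl(\frac{x_{k-1}+x_k}2\Bigr)+A(x_k)\Bigr].$$
The series converge absolutely, because $\sum_k(x_k-x_{k-1})=2$. Both functionals are linear in $A$.

**Theorem 2.1.** *For every $F\in\mathcal F$,*
$$qZI(F)=1-\mathbb E\max_k\,(x_k-x_{k-1}-1)_+=Z_F(|\cdot|),$$
$$qDI(F)=1-\mathbb E\min_k|x_k|=1-D_F(|\cdot|).$$

*Proof.* We have $Q(p)\le t$ if and only if $p\le F(t)$. Hence, for $0<p_1\le p_2<1$,
$$\frac{Q(p_1)}{Q(p_2)}=\mathbb E\sum_k\mathbf 1\{F(\tau_{k-1})<p_1,\ p_2\le F(\tau_k)\}.$$

Take $p_1=p/2$ and $p_2=(1+p)/2$. The $k$th event is $x_{k-1}+1<p\le x_k$, and its indicator integrates over $p$ to $(x_k-x_{k-1}-1)_+$. At most one of these numbers is positive, which gives the first expression for $qZI$. The second follows from $y_+=\frac12(|y|-1)+\frac12(y+1)$ and $\sum_k(x_k-x_{k-1})=2$.

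Now take $p_2=1-p/2$. The $k$th event is $p>1+x_{k-1}$, $p\ge1-x_k$. Its indicator integrates to
$$\bigl(\min\{-x_{k-1},x_k\}\bigr)_+=\tfrac12\bigl(|x_{k-1}|-|x_{k-1}+x_k|+|x_k|\bigr).$$
This vanishes unless $x_{k-1}<0<x_k$, so its sum over $k$ is $\min_k|x_k|$. ∎

If $|x|$ is replaced by $|x|+R(x)$, the two indices react to different norms of $R$.

**Lemma 2.2.** *If $R$ is Lipschitz on $[-1,1]$ and $R(-1)=0$, then for every $F\in\mathcal F$,*
$$|Z_F(R)|\le\sup|R|+\operatorname*{ess\,sup}_{[-1,-1/3]}|R'|,\qquad |D_F(R)|\le\frac12\int_{-1}^1|R'| .$$

*Proof.* At most two differences $x_k-x_{k-1}$ exceed $2/3$, and each of them contributes at most $\frac12\sup|R|$ to $Z_F(R)$. Every other difference contributes at most $\frac12(x_k-x_{k-1})\operatorname{ess\,sup}_{[-1,-1/3]}|R'|$. The $k$th bracket in $D_F(R)$ is bounded in absolute value by $\int_{x_{k-1}}^{x_k}|R'|$. Summation over $k$ completes the proof. ∎

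## 3. Estimators of the inequality measures with reduced bias

Let $\mathbf X=(X_1,\dots,X_n)$ be a random sample from $F$. Denote
$$b_{n,j}(x)=\binom nj\Bigl(\frac{1+x}2\Bigr)^j\Bigl(\frac{1-x}2\Bigr)^{n-j},\qquad j=0,\dots,n .$$
These functions form a basis of the polynomials of degree at most $n$.

**Lemma 3.1.** *Let $n\ge2$, and let $K=\sum_{j=0}^{n-2}c_jb_{n-2,j}$ be a real even polynomial with $\int_{-1}^1K=1$. Put $A(x)=\int_{-1}^1|x-s|K(s)\,ds$ for $|x|\le1$. There are bounded estimators $T_Z$ and $T_D$ such that, for all $F\in\mathcal F$,*
$$\mathbb E_FT_Z=Z_F(A),\qquad \mathbb E_FT_D=1-D_F(A),$$
*and both have variance at most*
$$\frac{32}{n}\Bigl(\frac1{n-1}\sum_j|c_j|\Bigr)^2 .$$

*Proof.* The function $A$ is an even polynomial with $A''=2K$. Write $A=\sum_{j=0}^na_jb_{n,j}$ and $d_j=a_{j+1}-a_j$. Differentiating twice gives $d_{j+1}-d_j=8c_j/(n(n-1))$, so
$$V:=\sum_j|d_{j+1}-d_j|=\frac8{n(n-1)}\sum_j|c_j| .$$
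Since $A$ is even, $d_j=-d_{n-1-j}$, and therefore $|d_j|\le V/2$.

Independently of the sample, draw the points $\tau_k$ and give each observation an independent fair sign. Let $L_k$ be the number of observations not exceeding $\tau_k$. Let $L_k'$ be $L_{k-1}$ plus the number of observations in the $k$th cell whose sign is negative. Put
$$S_Z=\frac12\sum_k\bigl(a_0-a_{L_k-L_{k-1}}\bigr),\qquad S_D=\frac12\sum_k\bigl(a_{L_{k-1}}-2a_{L_k'}+a_{L_k}\bigr).$$
In both sums the $k$th bracket is at most $(L_k-L_{k-1})V/2$ in absolute value.

Given the points $\tau_k$, the variables $L_k-L_{k-1}$, $L_k$ and $L_k'$ are binomial with $n$ trials and success probability $(1+x)/2$. Here $x$ equals $x_k-x_{k-1}-1$, $x_k$ and $(x_{k-1}+x_k)/2$, respectively. Also $a_0=A(-1)$. Hence $\mathbb ES_Z=Z_F(A)$ and $\mathbb ES_D=D_F(A)$. Define
$$T_Z=\mathbb E(S_Z\mid\mathbf X),\qquad T_D=1-\mathbb E(S_D\mid\mathbf X).$$
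These functions of $\mathbf X$ do not depend on $F$.

Now fix the points and the signs, and change one observation. At most two cell counts change, each by one, so $S_Z$ changes by at most $V/2$.

For $S_D$, list the signs cell by cell, with the negative ones first within each cell, as $\sigma_0,\dots,\sigma_{n-1}$. Then $S_D=\frac12\sum_j\sigma_jd_j$. The change moves one entry of the list and shifts a block of other entries by one place. The moved entry alters $\sum_j\sigma_jd_j$ by at most $V$, and so does the block. Thus $S_D$ changes by at most $V$.

These bounds pass to $T_Z$ and $T_D$ by averaging. The Efron–Stein inequality [5] then bounds each variance by $nV^2/2$. ∎

**Remark 3.2.** The estimators have closed forms, although the proofs do not need them. Write the contribution of each cell as a sum over the pairs of observations in it, together with a term linear in the cell count for $S_Z$. The order statistics $X_{i:n}\le X_{j:n}$ share a cell with probability $X_{i:n}/X_{j:n}$, which gives
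$$T_Z=1-\frac4{n(n-1)}\sum_{i<j}c_{j-i-1}\frac{X_{i:n}}{X_{j:n}},\qquad T_D=1-\frac2{n(n-1)}\sum_{i<j}\bar c_{ij}\frac{X_{i:n}}{X_{j:n}},$$
where $\bar c_{ij}=2^{-(j-i-1)}\sum_l\binom{j-i-1}{l}c_{i-1+l}$.

To choose $K$ we use two classical results on the class $\mathcal E$ of entire functions of exponential type at most $1$.

**(A)** The number $\beta=\inf_{G\in\mathcal E}\sup_{y\in\mathbb R}\bigl||y|-G(y)\bigr|$ is Bernstein's constant. That is, the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $n$ is asymptotic to $\beta/n$ (see [2, 11]). Numerically, $\beta=0.280169\ldots$ [17].

**(B)** There is an odd function $G_0\in\mathcal E$, real on $\mathbb R$, with $\int_{\mathbb R}|G_0(y)-\operatorname{sgn}y|\,dy=\pi$ (see [16]).

We set
$$\kappa_I=\beta,\quad \|R\|_I=\sup_{\mathbb R}|R|\qquad\text{for } I=qZI,$$
$$\kappa_I=\frac\pi2,\quad \|R\|_I=\frac12\int_{\mathbb R}|R'|\qquad\text{for } I=qDI.$$
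The *spectrum* of a function is the support of its Fourier transform $\hat f(\xi)=\int f(y)e^{-i\xi y}dy$, understood as a distribution if necessary. For an even integrable $\psi$ with $\int\psi=1$ and $\int|s\psi(s)|\,ds<\infty$, put
$$R_\psi(y)=\int|y-s|\psi(s)\,ds-|y|=2\int_{|y|}^\infty(s-|y|)\psi(s)\,ds .$$
The last expression shows that, for both indices,
$$\|R_\psi-R_{\tilde\psi}\|_I\le\int|s|\,|\psi(s)-\tilde\psi(s)|\,ds. \tag{1}$$
By a *kernel* we mean a real even Schwartz function with integral $1$ and spectrum in $[-1,1]$.

**Lemma 3.3.** *For every $\varepsilon>0$ there is a kernel $\psi$ with $\|R_\psi\|_I\le\kappa_I+\varepsilon$.*

*Proof.* There is a real even $G\in\mathcal E$ such that $R_*=G-|\cdot|$ is bounded and $\|R_*\|_I\le\kappa_I+\varepsilon/2$. For $qZI$, symmetrise a nearly optimal function in (A). For $qDI$, take the primitive of $G_0$ for which $R_*(\pm\infty)=0$.

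Fix any kernel $\psi_1$, and write $R_1=R_{\psi_1}$. Both $R_1$ and $R_1'$ decrease rapidly. The function $U=R_*-R_1=G-\psi_1*|\cdot|$ belongs to $\mathcal E$ and is bounded on $\mathbb R$. Thus its spectrum lies in $[-1,1]$, and all its derivatives are bounded by Bernstein's inequality.

Choose an even Schwartz function $W$ with spectrum in $[-1,1]$ and $0\le W\le1=W(0)$. For example, take the squared characteristic function of a smooth symmetric density supported in $[-1/2,1/2]$. Put $W_\delta(y)=W(\delta y)$ and
$$\tilde\psi=\psi_1+\tfrac12(UW_\delta)''.$$
This is an even Schwartz function with integral $1$ and spectrum in $[-1-\delta,1+\delta]$. Moreover,
$$R_{\tilde\psi}=R_1+UW_\delta=W_\delta R_*+(1-W_\delta)R_1 .$$

We claim that $\limsup_{\delta\to0}\|R_{\tilde\psi}\|_I\le\|R_*\|_I$. For $qZI$ this holds because $(1-W_\delta)R_1\to0$ uniformly. For $qDI$ we have
$$R_{\tilde\psi}'=W_\delta R_*'+(1-W_\delta)R_1'+UW_\delta' .$$
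The second term tends to $0$ in $L^1$. So does the third, since $\int|UW_\delta'|=\int|U(y/\delta)W'(y)|\,dy$ and $U(\pm\infty)=0$.

Finally, $\psi(y)=(1+\delta)^{-1}\tilde\psi(y/(1+\delta))$ is a kernel with $\|R_\psi\|_I=(1+\delta)\|R_{\tilde\psi}\|_I$. It remains to take $\delta$ small. ∎

The degree of $K$ that is compatible with variance $v/n$ turns out to be
$$\lambda_n(v)=\inf_{\rho>0}\frac{\frac12\log v+n\log\cosh\rho}{\rho}\quad(1<v<\infty),\qquad\lambda_n(\infty)=n. \tag{2}$$
The supremum of $\ell\rho-\log\cosh\rho$ over $\rho>0$ is $h(\ell)/2$ for $0\le\ell\le1$, and is infinite for $\ell>1$. Therefore
$$\lambda_n(v)=n\,h^{-1}\bigl(\min\{n^{-1}\log v,\ \log4\}\bigr). \tag{3}$$
The series $h(\ell)=\sum_{k\ge1}\ell^{2k}/(k(2k-1))$ gives $\ell^2\le h(\ell)\le\ell^2\log4$, and hence
$$\min\Bigl\{n,\sqrt{n\log v/\log4}\Bigr\}\le\lambda_n(v)\le\min\Bigl\{n,\sqrt{n\log v}\Bigr\}. \tag{4}$$
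It also gives $\lambda_n(v_n)\sim\sqrt{n\log v_n}$ when $\log v_n=o(n)$.

The hyperbolic cosine enters both the upper and the lower bound through the identity
$$|1\pm\sin(\varphi+i\rho)|=\cosh\rho\pm\sin\varphi,\qquad\varphi,\rho\in\mathbb R. \tag{5}$$
From now on, $C$ denotes a constant that may depend on $I$ and $\varepsilon$, and may change from line to line.

**Theorem 3.4.** *Let $v_n\in(1,\infty]$, $v_n\to\infty$ and $\varepsilon\in(0,1)$. There are estimators $T_n$ such that*
$$\limsup_{n\to\infty}\ \lambda_n(v_n)\sup_{F\in\mathcal F}|\mathbb E_FT_n-I(F)|\le\frac{\kappa_I+\varepsilon}{1-\varepsilon}$$
*and, for all large $n$,*
$$\sup_{F\in\mathcal F}n\operatorname{Var}_FT_n\le C\min\{v_n,4^n\}^{1-\varepsilon}.$$

*Proof.* Put $v=\min\{v_n,4^n\}$, so that $\lambda_n(v)=\lambda_n(v_n)$. Let $\mu=(1-\varepsilon)\lambda_n(v)$ and $N=n-2$. By (4), $\mu\to\infty$, and $\mu\le N$ for large $n$.

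*Construction.* Take $\psi$ from Lemma 3.3. By Poisson summation,
$$\sum_{l\in\mathbb Z}\mu\,\psi(\mu(\zeta+l\pi))=\frac1\pi\sum_{|2l|\le\mu}\hat\psi(2l/\mu)\cos2l\zeta=K_0(\sin\zeta),\qquad\zeta\in\mathbb C,$$
where $K_0$ is a real even polynomial of degree at most $\mu$.

Since $\hat\psi$ is smooth and supported in $[-1,1]$, we have $|\psi(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. For $\zeta=\varphi+i\rho$ with $|\varphi|\le\pi/2$, the terms with $l\neq0$ on the left therefore sum to $O(\mu^{-3}e^{\mu|\rho|})$. Consequently,
$$|K_0(\sin(\varphi+i\rho))|\le C\mu\,e^{\mu|\rho|}(1+\mu|\varphi|)^{-4},\qquad|\varphi|\le\pi/2. \tag{6}$$
It also follows that $\mu^{-1}K_0(y/\mu)\mathbf 1\{|y|\le\mu\}$ converges pointwise to $\psi(y)$ and is dominated by $C(1+|y|)^{-4}$. In particular, $\int_{-1}^1K_0\to1$.

Let $K=K_0/\int_{-1}^1K_0$, which satisfies (6) as well. Let $T_n$ be the estimator $T_Z$ or $T_D$ of Lemma 3.1 for this $K$.

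*Bias.* Put $\psi_n(y)=\mu^{-1}K(y/\mu)\mathbf 1\{|y|\le\mu\}$. By (1) and dominated convergence, $\|R_{\psi_n}\|_I\to\|R_\psi\|_I$. On $[-1,1]$ the function $R(x)=A(x)-|x|$ equals $\mu^{-1}R_{\psi_n}(\mu x)$. It vanishes at $-1$, and on $[-1,-1/3]$ we have $|R'|\le2\int_{\mu/3}^\infty|\psi_n|=O(\mu^{-3})$.

By Theorem 2.1, the bias of $T_n$ is $Z_F(R)$ or $-D_F(R)$. Lemma 2.2 bounds its absolute value by $(\kappa_I+\varepsilon+o(1))/\mu$, uniformly in $F$.

*Variance.* Write $K=\sum_{j=0}^Nc_jb_{N,j}$. Fix $j$, and put $p=j/N$ and $q=1-p$. For $|\omega|<\pi$ let
$$\chi=q+pe^{i\omega},\qquad z=\frac{pe^{i\omega}-q}{\chi}.$$
Then $(1+z)/2=pe^{i\omega}/\chi$ and $(1-z)/2=q/\chi$. Thus $\chi^NK(z)=\sum_lc_lb_{N,l}(p-q)e^{il\omega}$, and Fourier inversion gives
$$|c_j|\,b_{N,j}(p-q)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi|^N|K(z)|\,d\omega. \tag{7}$$

Write $z=\sin(\varphi+i\rho)$ with $|\varphi|\le\pi/2$. By (5), $\cosh\rho=1/|\chi|$ and $\sin\varphi=(p-q)/|\chi|$. In particular, $|\varphi|\ge|p-q|$. Definition (2) gives
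$$e^{\mu|\rho|}\le\bigl(\sqrt v\cosh^n\rho\bigr)^{1-\varepsilon}=v^{(1-\varepsilon)/2}|\chi|^{-(1-\varepsilon)n}.$$
For large $n$ we have $N-(1-\varepsilon)n\ge\varepsilon N/2$, so (6) yields
$$|\chi|^N|K(z)|\le C\mu\,v^{(1-\varepsilon)/2}(1+\mu|p-q|)^{-4}|\chi|^{\varepsilon N/2}.$$

Since $|\chi|^2=1-4pq\sin^2(\omega/2)\le\exp(-4pq\omega^2/\pi^2)$, the integral of $|\chi|^{\varepsilon N/2}$ is at most $C(1+Npq)^{-1/2}$. By Stirling's formula, $b_{N,j}(p-q)\ge C^{-1}(1+Npq)^{-1/2}$. Hence (7) gives
$$|c_j|\le C\mu\,v^{(1-\varepsilon)/2}\bigl(1+\mu|2j/N-1|\bigr)^{-4}.$$
As $\mu\le N$, the last factor sums over $j$ to at most $CN/\mu$. Therefore $\sum_j|c_j|\le CNv^{(1-\varepsilon)/2}$, and Lemma 3.1 gives the variance bound. ∎

## 4. Least favourable distributions

The lower bounds use one-parameter families
$$F_t=\frac{1-t}2F_-+\frac{1+t}2F_+,\qquad|t|\le1 .$$
The law of a sample from $F_t$ is
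$$F_t^{\otimes n}=\sum_{j=0}^nb_{n,j}(t)P_j. \tag{8}$$
Under $P_j$, a uniformly chosen set of $j$ observations comes from $F_+$, and the others come from $F_-$. The laws $P_j$ do not depend on $t$.

Along such a family, $1-qZI$ can imitate $|t|$, and $1-qDI$ can imitate a sawtooth with many teeth.

**Lemma 4.1.** *Let $J\ge0$ be an integer, with $J=0$ if $I=qZI$. Let $\Delta>0$ and $\delta=J\Delta<1$. For every $\gamma>0$ there are $F_-,F_+\in\mathcal L$ such that*
$$\Bigl|1-I(F_t)-\min_{l\in\mathbb Z,\ |l|\le J}|l\Delta-(1-\delta)t|\Bigr|\le\gamma\qquad\text{for all } |t|\le1 .$$

*Proof.* Let $F_t$ be the mixture of the laws of $\exp(iH+\xi/H)$, $i=0,\dots,2J+1$, where $\xi$ is standard normal and $H$ is large. The weights are
$$\pi_0=\frac{(1-\delta)(1-t)}2,\qquad\pi_1=\dots=\pi_{2J}=\frac\Delta2,\qquad\pi_{2J+1}=\frac{(1-\delta)(1+t)}2 .$$
They are affine in $t$, so the family has the required form with $F_\pm=F_{\pm1}$.

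Consider the event that no $\log\tau_k$ is within $H^{-1/2}$ of a centre $iH$, and that some $\log\tau_k$ lies between each two consecutive centres. It does not involve $t$, and its probability tends to $1$ as $H\to\infty$.

On this event, each $F_t(\tau_k)$ differs by at most $P(\xi>\sqrt H)$ from the total weight of the centres below $\log\tau_k$. Up to a uniformly vanishing error, the sequence $x_k$ therefore runs, with repetitions, through the values
$$-1,\qquad l\Delta-(1-\delta)t\quad(l=-J,\dots,J),\qquad1 .$$
The assertion for $qDI$ follows from Theorem 2.1. For $J=0$ the gaps between these values are $1-t$ and $1+t$, so it follows for $qZI$ too. ∎

The next lemma is dual to Lemma 3.3. Let $\mathcal U$ be the space of real Schwartz functions whose spectrum is compact and disjoint from $[-1,1]$. Fix $\varepsilon\in(0,1/4)$, put $\alpha=\pi-\varepsilon$, and define
$$g(y)=|y|\quad\text{for } I=qZI,\qquad g(y)=\operatorname{dist}(y,2\alpha\mathbb Z)\quad\text{for } I=qDI .$$

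**Lemma 4.2.** *There is $u\in\mathcal U$ with $\int|u|=1$ and $\int gu\ge\kappa_I-\varepsilon$.*

*Proof.* The functional $u\mapsto\int gu$ is bounded on $\mathcal U$ for the $L^1$ norm. This is clear when $g$ is bounded. When $g=|\cdot|$, take any kernel $\psi$. Then $u*\psi=0$, so $\int gu=-\int R_\psi u$, and $R_\psi$ is bounded.

Let $s$ be the norm of this functional. It suffices to show that $s>\kappa_I-\varepsilon$. By the Hahn–Banach theorem there is a real $f$ with $\|f\|_\infty=s$ such that $G=g-f$ annihilates $\mathcal U$. Thus $G$ has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an element of $\mathcal E$. For $qZI$, (A) now gives $s\ge\beta$.

For $qDI$, take a weak-$*$ limit point in $L^\infty$ of the averages $M^{-1}\sum_{l=1}^MG(\cdot+2\alpha l)$. It has period $2\alpha$, has spectrum in $[-1,1]$, and is within $s$ of $g$. Since $\pi/\alpha>1$, it is constant. The range of $g$ is $[0,\alpha]$, so $s\ge\alpha/2=\kappa_I-\varepsilon/2$. ∎

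Fix such a function $u$, and let $w(y)=\frac32(1+|y|)^{-4}$, which is a probability density. We now show that a sample of size $n$ can hardly detect the oscillation of $u$ on scales slightly finer than $1/\lambda_n(v)$.

**Lemma 4.3.** *Let $v\in(1,\infty]$ and $\mu=(1+2\varepsilon)\lambda_n(v)$. There is $r\in(0,1]$ such that the numbers*
$$\nu_j=\int b_{n,j}\bigl(\sin(y/\mu)\bigr)u(y)\,dy,\qquad w_j=\int b_{n,j}\bigl(r\sin(y/\mu)\bigr)w(y)\,dy$$
*satisfy*
$$|\nu_j|\le Cv^{-(1+\varepsilon)/2}w_j,\qquad j=0,\dots,n .$$
*For $v=\infty$ this means that $\nu_j=0$.*

*Proof.* If $v=\infty$, then $b_{n,j}(\sin(y/\mu))$ is a trigonometric polynomial in $y$ whose frequencies have modulus at most $n/\mu<1$. Hence $\nu_j=0$.

Let $v<\infty$. By (2) there is $\rho>0$ such that
$$\mu\rho\ge(1+\varepsilon)\bigl(\tfrac12\log v+n\log\cosh\rho\bigr).$$
Put $r=1/\cosh\rho$. On the real line $u=2\operatorname{Re}u_1$, where
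$$u_1(z)=\frac1{2\pi}\int_1^\infty\hat u(\xi)e^{iz\xi}\,d\xi$$
is entire. Four integrations by parts, together with the trivial bound, give $|u_1(y+iY)|\le Ce^{-Y}w(y)$ for all $Y\ge0$. We may therefore move the line of integration:
$$\nu_j=2\operatorname{Re}\int b_{n,j}\bigl(\sin(y/\mu+i\rho)\bigr)\,u_1(y+i\mu\rho)\,dy .$$
By (5),
$$|b_{n,j}(\sin(\varphi+i\rho))|=\cosh^n\!\rho\;b_{n,j}(r\sin\varphi).$$
Thus $|\nu_j|\le Ce^{-\mu\rho}\cosh^n\!\rho\;w_j\le Cv^{-(1+\varepsilon)/2}w_j$. ∎

## 5. Least bias and minimax risk of estimators of the inequality measures

Throughout this section, $\mathcal C$ is any class with $\mathcal L\subset\mathcal C\subset\mathcal F$. Examples are the continuous distributions with support $(0,\infty)$, as in [8], and the distributions with a smooth positive density. Estimators are assumed integrable under every $F\in\mathcal C$. We write $\mathbb E_t$ for expectation under $F_t$.

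A plug-in estimator based on a positive nondecreasing estimate of $Q$ takes values in $[0,1]$. The first theorem therefore applies to the four estimators of [8], and to any other choice of plotting positions or monotone smoothing.

**Theorem 5.1.** *For every $n$ and every estimator $T\le1$,*
$$\sup_{F\in\mathcal C}|\mathbb E_FT-I(F)|\ge\frac1{8\sqrt n}.$$

*Proof.* Suppose otherwise, and put $S=1-T\ge0$. Lemma 4.1, with $J=0$ and small $\gamma$, gives a family for which $\bigl|\mathbb E_tS-|t|\bigr|\le1/(8\sqrt n)$ for all $t$.

Take $t=n^{-1/2}$ and $t'=2t/(1+t^2)\le 2t$. Then $b_{n,j}(t)^2=(1+t^2)^nb_{n,j}(0)b_{n,j}(t')$. By (8) and the Cauchy–Schwarz inequality,
$$(\mathbb E_tS)^2\le e\,\mathbb E_0S\;\mathbb E_{t'}S .$$
Hence $(7/8)^2\le e\cdot\frac18\cdot\frac{17}8$, that is, $49\le17e$, which is false. ∎

For $v\in(1,\infty]$, define the least worst-case bias under the variance bound $v/n$ by
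$$\mathcal B_n(v)=\inf\Bigl\{\sup_{F\in\mathcal C}|\mathbb E_FT-I(F)|:\ \sup_{F\in\mathcal C}n\operatorname{Var}_FT\le v\Bigr\}.$$
For $v=\infty$ the variance is unrestricted.

**Theorem 5.2.** *For every sequence $v_n\in(1,\infty]$ with $v_n\to\infty$,*
$$\lim_{n\to\infty}\lambda_n(v_n)\,\mathcal B_n(v_n)=\begin{cases}\beta,&I=qZI,\\ \pi/2,&I=qDI.\end{cases}$$

*Proof.* The estimators of Theorem 3.4 meet the variance bound for large $n$. Letting $\varepsilon\to0$ shows that the upper limit is at most $\kappa_I$.

For the lower limit, fix $\varepsilon$, $g$ and $u$ as in Section 4, and put $\mu=(1+2\varepsilon)\lambda_n(v_n)$. For large $n$, apply Lemma 4.1 with $\gamma=\mu^{-2}$ and $\Delta=2\alpha/\mu$. Take $J=0$ for $qZI$ and $J=\lfloor\sqrt\mu\rfloor$ for $qDI$. In both cases $\delta\to0$. The function $f_n(t)=1-I(F_t)$ satisfies
$$0\le f_n(t)\le|t|+\mu^{-2}, \tag{9}$$
and $\mu f_n(\sin(y/\mu))\to g(y)$ for every $y$. By dominated convergence,
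$$\mu\int f_n\bigl(\sin(y/\mu)\bigr)u(y)\,dy\longrightarrow\int gu\ge\kappa_I-\varepsilon. \tag{10}$$

Let $T_n$ satisfy the variance bound and have worst-case bias $B_n\le\mathcal B_n(v_n)+\mu^{-2}$. By the first paragraph, $\mu B_n$ is bounded. Put $S=1-T_n$ and $s_j=\int S\,dP_j$. These integrals exist by (8) with $t=0$. Again by (8),
$$\int\bigl(\mathbb E_{\sin(y/\mu)}S\bigr)\,u(y)\,dy=\sum_js_j\nu_j. \tag{11}$$

If $v_n=\infty$, the right side is zero. Otherwise $\mathbb E_t|S|\le\sqrt{v_n/n}+B_n+f_n(t)$, so Lemma 4.3, (9) and (4) give
$$\mu\Bigl|\sum_js_j\nu_j\Bigr|\le C\mu\,v_n^{-(1+\varepsilon)/2}\int\bigl(\mathbb E_{r\sin(y/\mu)}|S|\bigr)\,w(y)\,dy=O\bigl(v_n^{-\varepsilon/2}\sqrt{\log v_n}\bigr).$$
Thus the quantity in (11) is $o(1/\mu)$.

Since $|\mathbb E_tS-f_n(t)|\le B_n$ and $\int|u|=1$, comparison with (10) gives $\liminf\mu B_n\ge\kappa_I-\varepsilon$. Therefore
$$\liminf_{n\to\infty}\lambda_n(v_n)\mathcal B_n(v_n)\ge\frac{\kappa_I-\varepsilon}{1+2\varepsilon},$$
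and we let $\varepsilon\to0$. ∎

**Corollary 5.3.** *For either index the following hold.*

(i) *Without a variance restriction, the least worst-case bias over $\mathcal C$ is asymptotic to $\kappa_I/n$.*

(ii) *If $v_n\to\infty$ and $\log v_n=o(n)$, then $\mathcal B_n(v_n)\sim\kappa_I/\sqrt{n\log v_n}$.*

(iii) *If $T_n$ has worst-case bias at most $(c+o(1))/n$ over $\mathcal C$, where $c\ge\kappa_I$, then*
$$\liminf_{n\to\infty}\frac1n\log\sup_{F\in\mathcal C}\operatorname{Var}_FT_n\ge h(\kappa_I/c).$$
*In particular, attaining the bias in (i) requires worst-case variance at least $(4-o(1))^n$.*

*Proof.* Parts (i) and (ii) follow from Theorem 5.2 and (3). If (iii) failed, then along a subsequence the variance would be at most $e^{nh(\ell)}/n$ for some $0<\ell<\kappa_I/c$. Since $\lambda_n(e^{nh(\ell)})=\ell n$, the bias along this subsequence would be at least $(\kappa_I/\ell-o(1))/n$, a contradiction. ∎

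The same constants govern a problem with no constraint on the estimator. Suppose that independent samples of size $n$ are drawn from $m$ populations $F_1,\dots,F_m$. Let
$$\mathcal M_{n,m}=\inf_T\ \sup_{F_1,\dots,F_m\in\mathcal C}\mathbb E\Bigl(T-\frac1m\sum_{i=1}^mI(F_i)\Bigr)^2,$$
where $T$ may be any measurable function of all $nm$ observations.

**Theorem 5.4.** *If $m=m_n\to\infty$ as $n\to\infty$, then*
$$\mathcal M_{n,m}\sim\frac{\kappa_I^2}{\lambda_n(m)^2}.$$
*In particular, $\mathcal M_{n,m}\sim\kappa_I^2/(n\log m)$ if also $\log m=o(n)$, and $\mathcal M_{n,m}\sim\kappa_I^2/n^2$ if $m\ge4^n$.*

*Proof.* For the upper bound, apply Theorem 3.4 with $v_n=m$ to each sample, and average the results. The bias bound is unchanged. With $v=\min\{m,4^n\}$, the variance of the average is at most $Cv^{-\varepsilon}/n$. This is $o(\lambda_n(m)^{-2})$, because $\lambda_n(m)^2\le n\log v$. Now let $\varepsilon\to0$.

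For the lower bound, take $\mu$, $F_t$ and $f_n$ from the proof of Theorem 5.2, with $v_n=m$. Since $\int u=0$ and $\int|u|=1$, the functions $2\max\{\pm u,0\}$ are probability densities. Define two priors $\Lambda_\pm$ for $t$ as follows:

- with probability $1-\varepsilon$, put $t=\sin(y/\mu)$, where $y$ has density $2\max\{\pm u,0\}$;
- with probability $\varepsilon$, put $t=r\sin(y/\mu)$, where $y$ has density $w$.

Draw $t_1,\dots,t_m$ independently from $\Lambda_\pm$, and let the $i$th population be $F_{t_i}$. Write $\mathbb P_\pm$ for the resulting laws of the data, and $\mathbb E_\pm$ for expectation over both the parameters and the data.

The probabilities $p_j^\pm=\int b_{n,j}\,d\Lambda_\pm$ satisfy $p_j^+-p_j^-=2(1-\varepsilon)\nu_j$ and $p_j^-\ge\varepsilon w_j$. Since $\sum_jw_j=1$, Lemma 4.3 gives
$$\sum_j\frac{(p_j^+-p_j^-)^2}{p_j^-}\le Cm^{-1-\varepsilon}.$$
The chi-square divergence between the $m$-fold products of $p^+$ and $p^-$ is therefore at most $(1+Cm^{-1-\varepsilon})^m-1$, which tends to $0$. By (8), $\mathbb P_+$ and $\mathbb P_-$ arise from these products through the same Markov kernel. Hence their total variation distance $\eta_n$ tends to $0$.

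Estimating the average index is equivalent to estimating $\vartheta=m^{-1}\sum_if_n(t_i)$. Let $\vartheta_\pm=\mathbb E_\pm\vartheta$. By (10),
$$\liminf_{n\to\infty}\mu(\vartheta_+-\vartheta_-)\ge2(1-\varepsilon)(\kappa_I-\varepsilon).$$
Both $|u|$ and $w$ have finite second moments, so (9) gives $\mathbb E_\pm(\vartheta-\vartheta_\pm)^2\le C/(m\mu^2)$.

If an estimator $S$ of $\vartheta$ has worst-case mean squared error $M$, the triangle inequality yields
$$\bigl(\mathbb E_\pm(S-\vartheta_\pm)^2\bigr)^{1/2}\le\sqrt M+\frac{C}{\mu\sqrt m}.$$
On the other hand, integration against the minimum of $\mathbb P_+$ and $\mathbb P_-$ gives
$$\mathbb E_+(S-\vartheta_+)^2+\mathbb E_-(S-\vartheta_-)^2\ge\tfrac12(\vartheta_+-\vartheta_-)^2(1-\eta_n).$$
Consequently $\liminf\mu\sqrt{\mathcal M_{n,m}}\ge(1-\varepsilon)(\kappa_I-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.5.** Apply Theorem 5.1 with $F_1=\dots=F_m$. It shows that averaging any one plug-in estimator over the populations gives worst-case mean squared error at least $1/(64n)$, for every $m$. By Theorem 5.4 and (4), the ratio of this error to the minimax risk tends to infinity whenever $n,m\to\infty$.

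## 6. Concluding remarks and open questions

No choice of sample quantiles brings the worst-case bias of a plug-in estimator of $qZI$ or $qDI$ below the order $n^{-1/2}$. Linear combinations of ratios of order statistics do so, at the price of sometimes leaving $[0,1]$. Under any variance bound $v_n/n$ with $v_n\to\infty$, no other estimator has asymptotically smaller worst-case bias.

Although the two indices have very similar definitions, their least biases differ asymptotically by the factor $\pi/(2\beta)\approx5.6$. Theorem 2.1 explains why. The index $qZI$ is nonsmooth where a cell holds half of the population, and at most two cells can do that. The index $qDI$ depends on the distance in probability from the median to the nearest cell boundary, and arbitrarily many boundaries can lie near the median.

All our results concern the worst case, and the least favourable populations consist of well separated income groups. They therefore do not contradict the good behaviour of plug-in estimators for Dagum and Pareto samples reported in [8]. We have not examined the new estimators numerically. We leave open the exact asymptotics of $\mathcal B_n(v)$ for fixed $v$, and the constants under shape restrictions such as unimodality.

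## References

[1] Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D. M., and Teh, Y. W. The Mondrian kernel. In *Uncertainty in Artificial Intelligence* (2016).

[2] Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math. 37* (1914), 1–57.

[3] Cai, T. T., and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39* (2011), 1012–1041.

[4] Doss, H., and Sethuraman, J. The price of bias reduction when there is no unbiased estimate. *Ann. Statist. 17* (1989), 440–442.

[5] Efron, B., and Stein, C. The jackknife estimate of variance. *Ann. Statist. 9* (1981), 586–596.

[6] Hirano, K., and Porter, J. R. Impossibility results for nondifferentiable functionals. *Econometrica 80* (2012), 1769–1790.

[7] Jiao, J., Han, Y., and Weissman, T. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

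[8] Jokiel-Rokita, A., and Piątek, S. Nonparametric estimators of inequality curves and inequality measures. arXiv:2310.16200.

[9] Jokiel-Rokita, A., and Piątek, S. Estimation of quantile inequality curves and measures based on grouped data. arXiv:2608.00766.

[10] Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113* (1999), 221–253.

[11] Lubinsky, D. S. On the Bernstein constants of polynomial approximation. *Constr. Approx. 25* (2007), 303–366.

[12] Paninski, L. Estimation of entropy and mutual information. *Neural Comput. 15* (2003), 1191–1253.

[13] Piątek, S. Parametric estimation of quantile versions of Zenga and D inequality curves: methodology and application to Weibull distribution. arXiv:2312.07350.

[14] Prendergast, L. A., and Staudte, R. G. A simple and effective inequality measure. *Amer. Statist. 72* (2018), 328–343.

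[15] Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. In *Advances in Neural Information Processing Systems 30* (2017).

[16] Vaaler, J. D. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc. 12* (1985), 183–216.

[17] Varga, R. S., and Carpenter, A. J. On the Bernstein conjecture in approximation theory. *Constr. Approx. 1* (1985), 333–348.

[18] Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning* (2019).
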